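# Approximation Schemes for Arbitrarily Many Faulty Centers in Doubling and Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the faulty clustering problems of Fox, Huang, and Raichel, every point has its own probability of being open when chosen as a center, and one seeks $k$ centers of minimum expected cost. Their $(1+\varepsilon)$-approximations take time exponential in $k$. We remove the dependence on $k$ for Faulty k-Median and Faulty k-Means. In metrics of constant doubling dimension, including $\mathbb{R}^d$ for constant $d$, we give a randomized $(1+\varepsilon)$-approximation with expected running time $2^{(1/\varepsilon)^{O(1)}} n\log^{O(1)}(n\Delta)$, where $\Delta$ bounds the range of the input numbers. The time is $f(\varepsilon)n^{1+o(1)}\log^{O(1)}\Delta$ for planar graphs, and $f(\varepsilon)n^{O(1)}\log^{O(1)}\Delta$ for graphs excluding a fixed minor. These bounds assume that the penalty charged when all centers are closed is at least the cost of any single center. The probabilities may differ from point to point, and no extra centers are used.

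**2012 ACM Subject Classification** Theory of computation → Facility location and clustering; Theory of computation → Computational geometry

**Keywords and phrases** clustering, approximation schemes, uncertain input, reliable facility location

## 1 Introduction

Facilities fail, and some fail more often than others. A good placement must therefore weigh the location of each site against its reliability, and decide how much of the budget to spend on backups. Fox, Huang, and Raichel [16] formalized this as *Faulty k-Clustering*. Each selected center is open independently with a given probability, each client travels to its nearest open center, and the expected k-center, k-median, or k-means cost is to be minimized. They gave $(1+\varepsilon)$-approximations for all three objectives in $\mathbb{R}^d$. For the latter two the running time is $2^{O(k\log k)}\varepsilon^{-O(dk)}n^{1+o(1)}$.

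Is the exponential dependence on $k$ inherent? For k-center, even without faults, there is no polynomial time approximation scheme (PTAS) in the plane unless P = NP [15]. Ordinary k-median and k-means, however, have near-linear time schemes in low dimension for every $k$. In this paper we show that independent faults do not change this, provided that closing a center never lowers the cost and the input numbers have polynomial range.

### Related Work

Without faults, Arora, Raghavan, and Rao [1] gave a PTAS for k-median in the plane, and Kolliopoulos and Rao [23] achieved near-linear time in fixed dimension. Local search is a PTAS for k-median and k-means in doubling metrics [17] and minor-free graphs [7]. Cohen-Addad, Feldmann, and Saulpic [5] obtained near-linear time in doubling metrics, and the dependence on $\varepsilon$ in Euclidean space was recently improved [6]. For planar k-median, efficient fixed parameter and bicriteria schemes appear in [8]. Some restriction on the metric is needed, as k-median is APX-hard in general [21].

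Random facility failures are studied in operations research as *reliable facility location*, both with equal [25] and with site-dependent probabilities [9]. For equal probabilities, Shen, Zhan, and Zhang [24] gave a 4-approximation for the version with opening costs. Byrka, Skowron, and Sornat [4] observed that equal probabilities lead to an ordered weighted average of distances, and gave a 93-approximation through fault tolerant k-median [18]. With unequal probabilities this description fails, since the weight of a distance depends on which centers are closer. We know of no published approximation scheme for the faulty problems with $k$ part of the input.

The analyses in [5, 7, 17] exchange centers between an optimal solution and a reference solution. This is hard to do with faults. Replacing one center by a less reliable neighbor multiplies the failure probability of every ball containing the two, and so can increase the cost at all larger scales by an unbounded factor.

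### 1.1 Preliminaries

Let $P$ be a set of $n\ge2$ points in a metric space. We write $\|p-q\|$ for distances, and $ball(p,r)$ for the points of $P$ within distance $r$ of $p$. Each point has a *weight* $\mu(p)\ge0$, a *price* $price(p)\ge0$, and a probability $prob(p)$. Weights and prices of sets are sums. Points of positive weight are *clients*, and we assume there is at least one. Fix $z=1$ for k-median or $z=2$ for k-means.

▶ **Definition 1.** *For nonempty $R\subseteq P$ let $cost(R)=\sum_p\mu(p)\|p-R\|^z$, and let $cost(\emptyset)=\Pi$ be a given penalty. The* realization *$R_C$ of $C\subseteq P$ contains each $c\in C$ independently with probability $prob(c)$. Define*
$$Cost(C)=E[cost(R_C)],\qquad Q(C)=\Pr[R_C=\emptyset]=\prod_{c\in C}(1-prob(c)).$$

▶ **Problem 2** (Faulty k-Median and Faulty k-Means). *Given a budget $k$, find $C\subseteq P$ with $price(C)\le k$ that minimizes $Cost(C)$.*

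Unit weights and prices give the problems of [16]. A point can be forbidden as a center by giving it a price above $k$.

▶ **Remark 3** (Standing assumptions).

1. We assume $\Pi\ge cost(\{c\})$ for all $c\in P$. Equivalently, closing a center never lowers the cost, a property also used in the proof of [16, Lemma 6]. In particular a solution can be padded to exactly $k$ centers. The variant with one always-open center is included, by giving that center probability 1 and price 0. Remark 17 treats smaller penalties.
2. After scaling, $\Delta\ge2$ is a number such that $\Pi$, all nonzero weights, and all distances between distinct points lie in $[1,\Delta]$, and all nonzero values $1-prob(p)$ are at least $1/\Delta$.

Thus $\log\Delta$ is polynomial in the input size. The bound on the probabilities is used only in the next observation. It can be dropped for unit weights and prices with $k<n$, since then some client is not a center.

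▶ **Observation 4.** *We have $Cost(C)\ge1/\Delta$, unless $C$ contains every client and every client has probability 1.*

**Proof.** Otherwise some client is missing from $R_C$ with probability at least $1/\Delta$, and then $cost(R_C)\ge1$. ◀

A metric has *doubling dimension* $d$ if every ball can be covered by $2^d$ balls of half the radius. In that setting we assume constant time access to distances. In the graph setting, $P$ is the vertex set of a connected graph with positive edge lengths, under the shortest path metric. Arithmetic, floors, logarithms, and exponentials take unit time. Hidden constants may depend on $d$ or on the excluded minor. Throughout, $0<\varepsilon\le1/2$.

### 1.2 Our Contribution

Under the assumptions of Remark 3, we give randomized $(1+\varepsilon)$-approximations for Faulty k-Median and Faulty k-Means whose running times do not depend on $k$.

| Metric | Expected time | Reference |
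|---|---|---|
| Constant doubling dimension | $2^{(1/\varepsilon)^{O(1)}}n\log^{O(1)}(n\Delta)$ | Theorem 13 |
| Planar graph | $f(\varepsilon)n^{1+o(1)}\log^{O(1)}\Delta$ | Theorem 16 |
| Graph excluding a fixed minor | $f(\varepsilon)n^{O(1)}\log^{O(1)}\Delta$ | Theorem 16 |

The same bounds hold for minimizing $price(C)+Cost(C)$, which is reliable facility location with site-dependent probabilities. For polynomial $\Delta$, the first bound has the same form as that of [5] for clustering without faults. The bounds of [16] do not involve $\Delta$, and remain preferable for constant $k$.

Our approach never modifies the optimal solution. We write the cost as a weighted count of the balls around clients that contain no open center. Most of these balls lie well inside a cell of a random hierarchy. Each remaining ball is replaced by a smaller one that it contains, centered at a *proxy* client. Proxies are chosen so that the hierarchy cannot cut their balls, and so that none is overloaded. The resulting estimate is never too small, and for every fixed set of open centers it is nearly exact in expectation (Section 2). It can therefore be averaged over realizations, and the average can be minimized by dynamic programming (Sections 3 and 4).

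Random hierarchies and badly cut balls come from [1, 5, 26], shifting from Baker [2], and table trimming from Ibarra and Kim [20]. Adapting cells to the client weights is reminiscent of the measure-adapted cubes of David and Mattila [10].

## 2 A Hierarchy Adapted to the Clients

This section uses only the following property of the metric. Section 4 verifies it in both settings, with $\beta$ a constant.

▶ **Definition 5.** *For an integer $\beta\ge2$, the set $P$ is* $\beta$-decomposable *if the following can be done in $n\log^{O(1)}(n\Delta)$ expected time.*

- *(D1) Given $\rho>0$, sample a partition of $P$ into parts of diameter at most $\rho$, along with a set of* marked *points. Each point is marked with probability at least $1/\beta$, and if $x$ is marked then $ball(x,\rho/\beta)$ lies in one part.*
- *(D2) Given a nonempty $K\subseteq P$, find for each $x\in P$ a point of $K$ within distance $2\|x-K\|$.*

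### 2.1 Proxies and Cells

▶ **Lemma 6.** *Given $\rho>0$, in $n\log^{O(1)}(n\Delta)$ expected time one can sample a partition of $P$ into parts of diameter at most $2\rho$, and a map $\pi$ from clients to clients, with the following properties.*

1. *For every client $p$, we have $\|p-\pi(p)\|\le\rho$, and $ball(\pi(p),\rho/(4\beta))$ lies in one part.*
2. *For every client $x$, we have $E[\mu(\pi^{-1}(x))]\le2\beta\mu(x)$.*

**Proof.** Let $U$ be the set of clients on which $\pi$ is not yet defined. While $U\neq\emptyset$, sample a partition by (D1). For each part $Y$ meeting $U$, let $K_Y$ be the set of marked points of $U\cap Y$. If $\mu(K_Y)\ge\mu(U\cap Y)/(2\beta)$, call $K_Y$ a *core*. In that case each $p\in U\cap Y$ draws $\pi(p)$ from $K_Y$ with probability proportional to weight, and leaves $U$. A client lies in at most one core, so property 2 holds.

The expected marked weight in $U$ is at least $\mu(U)/\beta$. At most $\mu(U)/(2\beta)$ of the marked weight lies in parts that yield no core. Hence each round removes at least a $1/(2\beta)$ fraction of the weight in expectation, and the expected number of rounds is $O(\beta\log(n\Delta))$.

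Any other core created in the same round as $K_Y$, or later, is disjoint from $Y$. Since the points of $K_Y$ were marked, distinct cores are more than $\rho/\beta$ apart.

Apply (D2) to the union of the cores. If the point found for $x$ is within distance $\rho/(2\beta)$, assign $x$ to the core containing that point. This gives one part per core, of diameter at most $2\rho$. By the separation of the cores, that part contains every point within $\rho/(4\beta)$ of the core. Group the unassigned points according to one more sample of (D1). ◀

We fix the parameters
$$\tau=16\beta,\qquad \rho_j=\frac{\tau^j}{20},\qquad \delta=\frac{\varepsilon}{2\beta(20\tau^3)^z},\qquad t=\Big\lceil\beta\ln\frac2\delta\Big\rceil,\qquad H=\Big\lceil\frac{4t+2}{\delta}\Big\rceil.$$
Each even integer $j\ge0$ receives a *window* $(a,b)$ of even integers with $a<j\le b$ and $b-a=m$. We use one of two rules.

- **Sliding rule.** Here $m=4t+4$ and $a=j-2t$.
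- **Blocked rule.** Here $m=2H$. Choose one uniformly random even residue modulo $m$, and call the integers with this residue *kept*. Let $a$ be the largest kept integer below $j$.

The window is *wide* if $a\le j-2t$ and $b\ge j+2t+4$. A sliding window is always wide. For a blocked window, $j-a$ is uniform in $\{2,4,\dots,2H\}$, so it fails to be wide with probability $(2t+1)/H\le\delta/2$.

We now build *cells* at levels $-m-1,-m,\dots$, up to the highest level referred to below, which is $O(m+\log\Delta)$. The lowest cells are the single points. Every cell $A$ has an arbitrary representative $x_A\in A$.

For each $j\ge-m$, independently sample a partition with parameter $\rho_j$. Use (D1) if $j$ is odd. Use Lemma 6 if $j$ is even, and call the resulting map $\pi_j$. The cells of level $j$ are formed by merging those cells of level $j-1$ whose representatives lie in the same part.

▶ **Observation 7.** *Cells of level $j$ have diameter at most $3\rho_j$. If $x$ is marked at an odd level $j$, or is in the image of $\pi_j$ at an even level $j$, then $ball(x,\rho_{j-1})$ lies in one cell of level $j$.*

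**Proof.** By induction the diameter is at most $2\rho_j+6\rho_{j-1}\le3\rho_j$. Every cell of level $j-1$ meeting $ball(x,\rho_{j-1})$ has its representative within $4\rho_{j-1}=\rho_j/(4\beta)$ of $x$. All these representatives lie in the same part. ◀

### 2.2 Estimating the Cost

Let $D$ be twice the largest distance from an arbitrary point, so that $diam(P)\le D\le2\,diam(P)$. Let $r_i=(1+\varepsilon)^i/2$, let $w_0=r_1^z$, and let $w_i=r_{i+1}^z-r_i^z$ for $i\ge1$. We use only the indices $i\ge0$ with $r_i<D$. By telescoping,
$$\sum_{i:\,r_i<\theta}w_i\le((1+\varepsilon)\theta)^z\ \text{ for all }\theta\ge0,\qquad \sum_{i:\,r_i<\theta}w_i\ge\theta^z\ \text{ for }1\le\theta\le D.\tag{1}$$

Each client $p$ and index $i$ define a *term* of weight $w=\mu(p)w_i$. Let $j\ge0$ be the largest even integer with $10\rho_j\le r_i$, so that $r_i<10\tau^2\rho_j$. Let $(a,b)$ be the window of $j$.

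The term is *good* if the window is wide and $p$ is marked at one or more of the $t$ odd levels $j+5,j+7,\dots,j+2t+3$. Otherwise it is *bad*. A term is bad with probability at most $\delta/2+(1-1/\beta)^t\le\delta$, and this event is independent of the maps $\pi$. Set
$$(y,s)=\begin{cases}(p,\ r_i-7\rho_a)&\text{if the term is good,}\\ (\pi_j(p),\ \rho_j)&\text{if the term is bad.}\end{cases}$$

The *pivot* $B$ of the term is the cell of level $a$ containing $\pi_a(y)$. Let $A$ be the cell of level $b$ containing $B$. Let $X^+$ be the union of $B$ and all cells $B'\subseteq A$ of level $a$ with $\|x_B-x_{B'}\|\le s$. Define $X^-$ in the same way, with $s-3\rho_a$ in place of $s$. The gap between these sets is needed only in Section 4.2.

▶ **Lemma 8.** *Every term satisfies $X^+\subseteq ball(p,r_i)$. A good term satisfies $X^-\supseteq ball(p,(1-\varepsilon)r_i)$, and a bad term satisfies $X^-\supseteq ball(\pi_j(p),\rho_{j-1})$.*

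**Proof.** All of $B$ is within $4\rho_a$ of $y$, and cells of level $a$ have diameter at most $3\rho_a$. Hence
$$X^+\subseteq ball(y,s+7\rho_a),\qquad X^-\supseteq A\cap ball(y,s-10\rho_a).$$
The first claim follows immediately for good terms. For bad terms it follows from $2\rho_j+7\rho_a\le r_i$.

Suppose the term is good. Since $r_i<\rho_{j+4}$, Observation 7 puts $ball(p,r_i)$ in one cell of level $b$. This ball contains $\pi_a(p)$, so the cell is $A$. Moreover $17\rho_a\le2\tau^{-2t}r_i\le\varepsilon r_i$, so $s-10\rho_a\ge(1-\varepsilon)r_i$.

Suppose the term is bad. By Observation 7, $ball(y,\rho_{j-1})$ lies in one cell of level $j\le b$. This ball contains $\pi_a(y)$, so it lies in $A$. Finally, $s-10\rho_a\ge\rho_{j-1}$. ◀

The next lemma is the key to both algorithms. Its construction does not depend on $R$, on $k$, or on the probabilities.

▶ **Lemma 9.** *Let $\Lambda=6\beta^2(20\tau^{m+3})^z$. The total weight of the terms is at most $8^z\Pi$. For every fixed nonempty $R\subseteq P$ the following hold, with sums ranging over all terms.*

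- *(a) For every outcome, $\sum w\cdot\mathbf 1[X^+\cap R=\emptyset]\ge cost(R)$.*
- *(b) $E\big[\sum w\cdot\mathbf 1[X^-\cap R=\emptyset]\big]\le(1+O(\varepsilon))\,cost(R)$.*
- *(c) $E\big[\sum w\cdot\mathbf 1[B\cap R=\emptyset]\big]\le\Lambda\,cost(R)$.*

**Proof.** By (1), the total weight is at most $\mu(P)(4\,diam(P))^z$. Let $c,c'$ be a diametral pair. By convexity,
$$\mu(P)\,(diam(P)/2)^z\le\tfrac12\big(cost(\{c\})+cost(\{c'\})\big)\le\Pi,$$
which gives the first claim.

If $r_i<\|p-R\|$, then $X^+\cap R=\emptyset$ by Lemma 8. Thus (a) follows from (1).

For the remaining parts, note that for any $M\ge1$, inequality (1) gives
$$\sum_iw_i\cdot\mu\big(\{x:\|x-R\|>r_i/M\}\big)\le(2M)^z\,cost(R).\tag{2}$$

Consider (b). A good term contributes only if $\|p-R\|>(1-\varepsilon)r_i$. So by (1), the good terms contribute at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^z cost(R)$.

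A bad term contributes only if $\|\pi_j(p)-R\|>\rho_{j-1}>r_i/(10\tau^3)$. Being bad has probability at most $\delta$ and is independent of $\pi_j$. By Lemma 6, the expected contribution of the bad terms of index $i$ is therefore at most
$$\delta\cdot2\beta\cdot w_i\cdot\mu\big(\{x:\|x-R\|>r_i/(10\tau^3)\}\big).$$
By (2), these sum to at most $2\beta\delta(20\tau^3)^z\,cost(R)=\varepsilon\,cost(R)$.

Consider (c). The pivot contains $ball(\pi_a(y),\rho_{a-1})$, so a term contributes only if
$$\|\pi_a(y)-R\|>\rho_{a-1}>r_i/(10\tau^{m+3}).$$
The point $\pi_a(y)$ is either $\pi_a(p)$ or $\pi_a(\pi_j(p))$. Given the window, the maps $\pi_a$ and $\pi_j$ are independent. Hence for each $i$, the expected client weight sent to $x$ in these two ways is at most $(2\beta+4\beta^2)\mu(x)\le6\beta^2\mu(x)$. Now apply (2). ◀

## 3 Optimizing over the Hierarchy

We first describe the kind of estimate that can be minimized efficiently.

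▶ **Definition 10.** *A* sketch *of width $\omega$ has three components.*

1. *A rooted tree whose leaves are the points of $P$. We write $P_v$ for the set of leaves below a node $v$.*
2. *A family of* classes. *A class $Z$ is the disjoint union of the sets $P_v$ of one or more nodes, called its* pieces. *It has a* home *node, which is an ancestor of each piece and at most $\omega$ edges above it. Each node is home to at most $\omega$ classes.*
3. *A family of terms. A term has a weight $w\geq 0$, a pivot node $B$, and a set $X$. This set is the disjoint union of $P_B$ and at most $\omega$ classes, whose homes are ancestors of $B$ at most $\omega$ edges above it.*

*The sketch is* simple *if each class has one piece. Let $\Pi_0$ be the total weight of the terms. Define $\Phi(\emptyset)=\Pi$, and*
$$\Phi(R)=\sum w\cdot\mathbf 1[X\cap R=\emptyset]\ \text{ for }R\ne\emptyset,\qquad \Psi(R)=\sum w\cdot\mathbf 1[P_B\cap R=\emptyset]\ \text{ for all }R.$$
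*For $\Lambda\geq 1$, a random sketch is* $(\varepsilon,\Lambda)$-accurate *if $\Pi_0\le\Lambda\Pi$ and $\Phi\ge cost$ always hold, and every fixed $R$ satisfies $E[\Phi(R)]\le(1+\varepsilon)cost(R)$ and $E[\Psi(R)]\le\Lambda\,cost(R)$.*

The expected value of a term under the realization of $S$ is $w\,Q(S\cap X)$, which factors over the pivot and the classes. The factor for the pivot may be tiny, and must be known up to a small relative error. The other factors are needed only up to a constant additive error, because $\Psi$ is within a factor $\Lambda$ of the cost. So we can afford to guess them.

▶ **Lemma 11.** *Suppose we are given a sample of an $(\varepsilon,\Lambda)$-accurate sketch of width $\omega$ and height at most $L_0$, with at most $N$ nodes and terms. One can compute an implicit list of sets $S$, each with its price and a number $score(S)\ge Cost(S)$, with the following property. For every fixed $O\subseteq P$ with $Cost(O)\ge1/\Delta$, with probability at least $1/2$ some listed set satisfies*
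$$price(S)\le price(O)\qquad\text{and}\qquad score(S)\le(1+O(\varepsilon))\,Cost(O).$$
*The running time is $(\omega\Lambda/\varepsilon)^{O(\omega^2)}N(L_0\log(n\Delta))^{O(1)}$ for a simple sketch. In general it is larger by a factor $(\log n)^{O(\omega^2)}$.*

**Proof.** A class is *active* at a node $v$ if its home is $v$ or an ancestor at most $\omega$ edges above $v$. Make the tree binary by replacing the edges from each node $v$ to its children with a balanced binary tree. The new nodes get the same active classes as $v$. At most $\omega(\omega+1)$ classes are active at any node, and the nodes where a given class is active form a connected subtree.

The *top* of a class is the lowest common ancestor of its pieces in the binary tree. The class is *pending* at the nodes on the paths from its pieces to its top, excluding the top. In a simple sketch no class is ever pending.

A root-to-leaf path now has at most $L=(L_0+1)(\lceil\log_2n\rceil+1)$ nodes. A path from a piece to its top has at most $L'=(\omega+1)(\lceil\log_2n\rceil+1)$ nodes. Set
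$$\eta=\frac{\varepsilon}{\omega\Lambda},\quad T=\ln\frac1\eta,\quad W=\ln\frac{\Delta^2}{\eta},\quad \gamma=\frac{\eta}{4(W+1)L},\quad \gamma'=\frac{\eta}{4(T+1)L'}.$$
Define $\lambda(S)=\sum_{c\in S}\min\{W,-\ln(1-prob(c))\}$. Then for every $S$,
$$Q(S)\le e^{-\lambda(S)}\le Q(S)+e^{-W}.\tag{3}$$

*The algorithm.* A *guess* $g$ at $v$ assigns a multiple of $\eta$ in $[0,T]$ to each class active at $v$. For each node $v$ and guess $g$ we compute a table of entries $(S,val)$ with $S\subseteq P_v$. For an entry, define
$$\hat\lambda=\lambda(S)+\frac{|P_v|}{n},\qquad \widehat{val}=val+\frac{|P_v|}{n\Delta},\qquad \hat\lambda_Z=\min\Big\{T+1,\ \lambda(S\cap Z)+\frac{|Z\cap P_v|}{n}\Big\}.$$
Its *key* consists of $\lfloor(\ln\hat\lambda)/\gamma\rfloor$, $\lfloor(\ln\widehat{val})/\gamma\rfloor$, and $\lfloor(\ln\hat\lambda_Z)/\gamma'\rfloor$ for each class $Z$ pending at $v$. The tables are filled bottom-up in four steps.

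1. At a leaf $c$, start with $(\emptyset,0)$ and $(\{c\},0)$. At an internal node, choose for each child a guess agreeing with $g$ on their common active classes, and an entry of the corresponding table. In all possible ways, take the union of the sets and the sum of the values.
2. For each term with pivot $v$, add $w\exp(-\lambda(S)-\sum_Zg(Z))$ to $val$, where $Z$ ranges over the classes of the term.
3. Discard the entry if $\lambda(S\cap Z)<g(Z)$ for some class $Z$ with top $v$.
4. For each key, keep one entry of minimum price.

The list consists of the entries at the root, with $score(S)=val+(\Pi-\Pi_0)Q(S)$.

*Running time.* An entry stores pointers to the entries it came from, its price, $val$, $Q(S)$, $\lambda(S)$, and $\lambda(S\cap Z)$ for the pending classes. There are $(\omega\Lambda/\varepsilon)^{O(\omega^2)}$ guesses per node. We have $\hat\lambda\in[1/n,nW+1]$ and $\widehat{val}\in[1/(n\Delta),\Lambda\Delta+1]$. So the first two coordinates of the key take $(L\log(n\Delta)/\eta)^{O(1)}$ values. Each pending class contributes a factor $(\omega\log n/\eta)^{O(1)}$. The coefficient of $e^{-\lambda(S)}$ in step 2 is computed once per node and guess. The stated bounds follow.

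*Scores are upper bounds.* A root entry arises from one guess per node. By connectivity, these guesses give each class a single value $g(Z)$, and by step 3 we have $g(Z)\le\lambda(S\cap Z)$. Hence (3) gives $val\ge\sum w\,Q(S\cap X)$. The right side is the expectation of $\sum w\cdot\mathbf 1[X\cap R_S=\emptyset]$, to which the empty realization contributes $\Pi_0Q(S)$. Therefore $score(S)\ge E[\Phi(R_S)]\ge Cost(S)$, where the expectation is over the realization.

*Some score is small.* Write $c^*=Cost(O)$ and $O_v=O\cap P_v$. Apply Markov's inequality to the nonnegative quantities $\Phi-cost$ and $\Psi$. With probability at least $1/2$, the sketch satisfies
$$E[\Phi(R_O)]\le(1+4\varepsilon)c^*\qquad\text{and}\qquad E[\Psi(R_O)]\le4\Lambda c^*.\tag{4}$$
Fix such a sketch.

Let $g^*(Z)$ be the largest multiple of $\eta$ not exceeding $\max\{0,\min\{\lambda(O\cap Z),T\}-\eta\}$. Since $g^*(Z)\ge\min\{\lambda(O\cap Z),T\}-2\eta$ and $e^{-W}\le e^{-T}=\eta$, inequality (3) gives
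$$e^{-g^*(Z)}\le Q(O\cap Z)+4\eta.\tag{5}$$
Define the *allowance* of a term to be
$$w\big(Q(O\cap X)+5\omega\eta\,Q(O\cap P_B)+5e^{-W}\big).$$
Let $V_v$ be the total allowance of the terms whose pivot is $v$ or lies below $v$.

Let $\hat\lambda^*$ and $\hat\lambda^*_Z$ be the values of $\hat\lambda$ and $\hat\lambda_Z$ for the set $O_v$. Let $\ell$ be the number of nodes on the longest path from $v$ down to a leaf, and $\ell_Z$ the number on the longest path down to a piece of $Z$. We claim that the table of $v$ and $g^*$ has an entry of price at most $price(O_v)$ such that:

- (I1) $e^{-\ell\gamma}\hat\lambda^*\le\hat\lambda\le e^{\ell\gamma}\hat\lambda^*$.
- (I2) $\widehat{val}\le e^{\ell\gamma}\big(V_v+|P_v|/(n\Delta)\big)$.
- (I3) $\hat\lambda_Z\ge e^{-L\gamma-\ell_Z\gamma'}\hat\lambda^*_Z$ for each class $Z$ pending at $v$.

We argue by induction. Consider the candidate from step 1 that equals $O_v$ if $v$ is a leaf, and otherwise combines the entries promised for the children. Its price is at most $price(O_v)$. Since $\hat\lambda$ is additive, it satisfies (I1) with $\ell-1$ in place of $\ell$.

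The candidate also satisfies (I3) with $\ell_Z-1$, both for the pending classes and for the classes with top $v$. If $v$ is a piece of $Z$, this follows from (I1). Otherwise it follows from (I3) at the children containing pieces of $Z$, because truncation at $T+1$ is subadditive.

Consider step 2. By (I1),
$$|\lambda(S)-\lambda(O_v)|\le2L\gamma(\lambda(O_v)+1)=\frac{\eta(\lambda(O_v)+1)}{2(W+1)}.$$
If $\lambda(O_v)\le W$, this difference is at most $\eta/2$. Otherwise, both $\lambda(S)$ and $\lambda(O_v)$ are at least $W-\eta/2$. In either case $|e^{-\lambda(S)}-e^{-\lambda(O_v)}|\le\eta e^{-\lambda(O_v)}+2e^{-W}$. By (3),
$$\text{both }e^{-\lambda(S)}\text{ and }Q(S)\text{ are within }\eta Q(O_v)+5e^{-W}\text{ of }Q(O_v).\tag{6}$$
By (5), the product of $e^{-g^*(Z)}$ over the classes of a term is at most $\min\{1,\prod_ZQ(O\cap Z)+4\omega\eta\}$. Together with (6), this shows that step 2 adds at most the allowance of each term. Hence (I2) holds with $\ell-1$.

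Consider step 3, and a class $Z$ with top $v$. Since $L\gamma+L'\gamma'\le\eta/(2(T+1))$ and $\hat\lambda_Z^*\le T+1$, we have $\hat\lambda_Z\ge\hat\lambda^*_Z-\eta/2$. Subtracting $|Z|/n\le1$ from both sides gives
$$\lambda(S\cap Z)\ge\min\{\lambda(O\cap Z),T\}-\eta/2.$$
As $\lambda(S\cap Z)\geq 0$, it follows that $\lambda(S\cap Z)\ge g^*(Z)$, and the candidate survives.

Step 4 keeps an entry with the same key and no larger price. This loses one more factor $e^\gamma$ or $e^{\gamma'}$, which proves the claim.

Finally, take the promised entry at the root, and let $V$ be the total allowance. We have $\Pi e^{-W}\le\eta/\Delta\le\eta c^*$. Together with (4) and $\Pi_0\le\Lambda\Pi$, this gives
$$V\le\sum w\,Q(O\cap X)+25\varepsilon c^*=O(\Lambda c^*).$$
By (I2), $val\le V+\eta(V+1/\Delta)\le\sum w\,Q(O\cap X)+O(\varepsilon)c^*$. By (6) and $\Pi Q(O)\le c^*$,
$$|\Pi-\Pi_0|\cdot|Q(S)-Q(O)|\le\Lambda\Pi\big(\eta Q(O)+5e^{-W}\big)\le6\varepsilon c^*.$$
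Therefore $score(S)\le E[\Phi(R_O)]+O(\varepsilon)c^*\le(1+O(\varepsilon))c^*$. ◀

▶ **Corollary 12.** *From $O(\log n)$ independent samples of an $(\varepsilon,\Lambda)$-accurate sketch, one obtains with probability $1-1/n$ a $(1+O(\varepsilon))$-approximation for Problem 2. The same holds for minimizing $price(C)+Cost(C)$.*

**Proof.** If all clients have probability 1, include the set of clients as a candidate with score 0. By Observation 4, either this candidate is optimal or Lemma 11 applies to an optimal solution. Among all candidates and listed sets, return the one of minimum score with price at most $k$. For the second objective, return the one minimizing price plus score. ◀

## 4 The Approximation Schemes

It remains to construct accurate sketches of bounded width. In both constructions, the terms are those of Section 2.2, each with a set $X$ satisfying $B\subseteq X\subseteq X^+$. Lemma 9 then gives all the requirements for accuracy except the upper bound on $E[\Phi(R)]$.

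### 4.1 Doubling Metrics

▶ **Theorem 13.** *Let $P$ have constant doubling dimension, and assume Remark 3. For any $k$, one can compute a set $C$ with $price(C)\le k$ that, with probability $1-1/n$, is a $(1+\varepsilon)$-approximation for Faulty k-Median or Faulty k-Means. The expected running time is $2^{(1/\varepsilon)^{O(1)}}n\log^{O(1)}(n\Delta)$.*

**Proof.** We first verify Definition 5. For (D1), take a $(\rho/4)$-net and order it randomly. Select each net point that precedes all other net points within distance $\rho$ of it. Selected points are more than $\rho$ apart. By the packing property of doubling metrics, each net point is selected with probability $2^{-O(d)}$.

A point within $\rho/2$ of a selected point joins the part of that point. Every other point joins the part of a net point within $\rho/4$. Mark the points within $\rho/4$ of a selected point. This gives (D1) with $\beta=2^{O(d)}$. Nets, their neighbor lists, and the approximate nearest neighbors needed for (D2) can be computed in $n\log^{O(1)}(n\Delta)$ expected time by standard methods [19].

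For $x\ge1$, a set of diameter $x\rho$ meets $O(x^d)$ parts of this partition, as each part belongs to a different net point. The same bound holds for the partition of Lemma 6, because the cores are $\rho/\beta$ apart. Distinct cells of level $a$ meet distinct parts that define them. Hence a cell of level $a+m$ contains $O(\tau^{md})$ cells of level $a$.

Use the sliding rule, for which $m=O(\log(1/\varepsilon))$. The tree has one node for each cell at each level, and a root above the highest level. Each cell of even level $a$ is a class with one piece, whose home is its ancestor at level $a+m$, if that level exists. For each term take $X=X^+$.

This is a simple sketch of width $O(m+\tau^{md})=(1/\varepsilon)^{O(1)}$. Since $X\supseteq X^-$, Lemma 9 shows that it is $(O(\varepsilon),\Lambda)$-accurate, with $\Lambda=(1/\varepsilon)^{O(1)}$. It has $(1/\varepsilon)^{O(1)}n\log\Delta$ nodes and terms, and height $O(m+\log\Delta)$. Apply Lemma 11 and Corollary 12, and rescale $\varepsilon$. ◀

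### 4.2 Planar and Minor-Free Graphs

Let $P$ be the vertex set of a $K_h$-minor-free graph $G$, for a constant $h$. A cell may now have unboundedly many subcells, so we must group them into a few classes. We use two known results.

- **(F1)** [22, 14] There is a constant $\beta_0$ such that, for any $\rho>0$, one can sample in $O(n\log n)$ time a partition of $G$ into connected parts of diameter at most $\rho$ in the metric of $G$. Each ball of radius $r$ is split with probability at most $\beta_0r/\rho$.
- **(F2)** [12, 11] For any $q\geq 2$, the vertices of a $K_h$-minor-free graph can be partitioned in polynomial time into $q$ sets, such that deleting any one set leaves treewidth $O(q)$. For planar graphs, breadth-first layering does this in linear time [2].

By (F1), $P$ is $\beta$-decomposable with $\beta=\max\{2,\lceil2\beta_0\rceil\}$. The marks and the points required in (D2) are found by multi-source shortest path computations.

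The next lemma is the fractional treedepth-fragility of minor-free graphs, which follows from (F2) and the work of Dvořák and Sereni [13]. We include a proof to make the running time explicit.

▶ **Lemma 14.** *For every $\xi>0$ there is a number $\sigma$ with the following property. In any $K_h$-minor-free graph, one can delete a random set containing each vertex with probability at most $\xi$, and compute a rooted forest on all the vertices with at most $\sigma$ levels, such that adjacent surviving vertices are ancestor and descendant. For fixed $\xi$, the time is linear for planar graphs, and otherwise polynomial with exponent independent of $\xi$.*

**Proof.** Delete a random one of the sets from (F2), with $q=\lceil2/\xi\rceil$. Compute a tree decomposition of the rest [3] and turn its bags into cliques. This gives a chordal graph whose clique number is at most some $c=O(q)$. Let $q'=\lceil2c/\xi\rceil$.

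Process each component with more than one vertex as follows. Compute a breadth-first layering, delete the layers in a random residue class modulo $q'$, and recurse on the components of the other layers. Two standard facts about chordal graphs apply: each layer has smaller clique number than the whole component, and the neighbors in layer $i-1$ of a component of layer $i$ form a clique (see [13]).

The surviving vertices of such a clique lie on one root path of the forest built for layer $i-1$. Attach the trees of the component below the lowest of these vertices, if there is one. Each of the at most $c$ rounds of recursion multiplies the number of levels by at most $q'$. A vertex is deleted with probability at most $1/q+c/q'\le\xi$. At the end, add the deleted vertices as isolated roots. ◀

▶ **Lemma 15.** *With the blocked rule, one can sample an $(O(\varepsilon),\Lambda)$-accurate sketch whose width depends only on $\varepsilon$ and $h$. It has $f(\varepsilon)n\log\Delta$ nodes and terms, and height $f(\varepsilon)\log\Delta$.*

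**Proof.** Let $\xi=\varepsilon/(\Lambda(2+\beta_0\Lambda))$. For each kept level $a$, perform the following construction with fresh randomness.

Sample a partition by (F1) with $\rho=\rho_a$, and contract its parts. The resulting graph is a minor of $G$, so we can apply Lemma 14 to it. For a node $u$ of the forest, let $G_u$ be the subgraph of $G$ induced by the parts in the subtree of $u$. For a vertex $x$ of $G_u$, let $e_u(x)$ be its distance in $G_u$ to the part $u$, divided by $\rho_a$ and rounded up. Replace this value by $\infty$ if it exceeds $\Lambda$.

The *ancestors* of a cell $B$ of level $a$ are the part containing $x_B$ and the ancestors of that part in the forest. Give $B$ an independent uniform *tag* from $\lceil1/\xi\rceil$ values. The *color* of $B$ consists of its tag and the values $e_u(x_B)$ for its ancestors $u$, listed from the root down. There are at most $\lceil1/\xi\rceil(\Lambda+3)^\sigma$ colors.

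*The tree and the classes.* Start from the tree of cells at kept levels, with a root added above. The cells at the lowest kept level are single points, by Observation 7. Between a cell $A$ of level $a+m$ and its cells of level $a$, insert a private copy of the forest, restricted to the ancestors of those cells. Each cell $B$ hangs below the copy of the part containing $x_B$.

For each node $u$ of this copy and each color, the level $a$ cells of that color below $u$, if any, form a class with home $u$.

*The terms.* Consider a term with data $B$, $A$, and $s$. Let $X$ consist of $B$ and those cells $B'\subseteq A$ of level $a$ whose tag differs from that of $B$, and which share with $B$ an ancestor $u$ satisfying
$$\big(e_u(x_B)+e_u(x_{B'})+1\big)\rho_a\le s.\tag{7}$$
Since parts have diameter at most $\rho_a$, condition (7) implies $\|x_B-x_{B'}\|\le s$. Thus $X\subseteq X^+$.

Fix a color whose tag differs from that of $B$. For cells $B'$ of this color, whether (7) holds depends only on the depth of $u$. So the cells of this color in $X$ are exactly those below the highest ancestor of $B$ at which (7) holds, if there is one. Hence $X$ is the disjoint union of $B$ and at most one class per color. The width is at most $\sigma$ plus the number of colors, and the size and height bounds are immediate.

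*Accuracy.* Fix a nonempty $R$, and condition on the construction of Section 2. Consider a term for which $R$ meets $X^-$ but not $B$. Choose a cell $B'\subseteq X^-$ of level $a$ that meets $R$, and a shortest path from $x_B$ to $x_{B'}$. Its length is at most $s-3\rho_a$, and also at most $diam(A)\le3\tau^m\rho_a\le\Lambda\rho_a$.

By (F1), the path meets at most $1+\beta_0\Lambda$ parts in expectation. So with probability at least $1-\xi(2+\beta_0\Lambda)=1-\varepsilon/\Lambda$, none of these parts is deleted and the tags of $B$ and $B'$ differ.

In this event the parts on the path form a connected set of surviving vertices. Therefore one of them, say $u$, is an ancestor of all the others. The path lies in $G_u$ and meets the part $u$, so
$$\big(e_u(x_B)+e_u(x_{B'})+1\big)\rho_a\le\|x_B-x_{B'}\|+3\rho_a\le s.$$
Thus $X$ meets $R$. Summing over the terms and applying Lemma 9,
$$E[\Phi(R)]\le E\Big[\sum w\cdot\mathbf 1[X^-\cap R=\emptyset]\Big]+\frac{\varepsilon}{\Lambda}E[\Psi(R)]\le(1+O(\varepsilon))\,cost(R).$$
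◀

▶ **Theorem 16.** *Let $P$ be the vertex set of a $K_h$-minor-free graph for a constant $h$, and assume Remark 3. For any $k$, one can compute a set $C$ with $price(C)\le k$ that, with probability $1-1/n$, is a $(1+\varepsilon)$-approximation for Faulty k-Median or Faulty k-Means. The expected running time is $f(\varepsilon)n^{O(1)}\log^{O(1)}\Delta$, with exponents independent of $\varepsilon$. For planar graphs it is $f(\varepsilon)n^{1+o(1)}\log^{O(1)}\Delta$.*

**Proof.** Apply Lemma 11 and Corollary 12 to the sketch of Lemma 15, and rescale $\varepsilon$. At each kept level, a vertex lies in at most $\sigma$ of the graphs $G_u$, so all values $e_u(x)$ can be computed in $O(\sigma n\log n)$ time. Apart from the calls to (F2), the total time is
$$f(\varepsilon)\,(\log n)^{O(\omega^2)}\,n\log^{O(1)}(n\Delta).$$
As in [8, 16], we use $(\log n)^x\le2^{O(x\log x)}n^{o(1)}$ to absorb the factor $(\log n)^{O(\omega^2)}$. Each call to (F2) takes linear time for planar graphs and polynomial time in general. ◀

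▶ **Remark 17** (Smaller penalties). Fox, Huang, and Raichel also suggest taking $\Pi$ to be the cost of the best single center, which may violate the first assumption of Remark 3. For unit weights and any $\Pi\ge\min_c cost(\{c\})$, we still obtain a PTAS in both settings, though not the running times above.

Indeed, such a penalty satisfies $\Pi\ge(diam(P)/2)^z$, so the total weight in Lemma 9 is at most $8^zn\Pi$. This is the only step of the analysis that used the assumption. The same sketches are therefore $(O(\varepsilon),n\Lambda)$-accurate, and Lemma 11 takes $n^{f(\varepsilon)}\log^{O(1)}\Delta$ time. To require exactly $k$ centers, add $|S|$ to the key.
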